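# Short Proofs for the Collaboration Mechanism in Strategic Classification

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In the collaboration mechanism of Jin, Huang and Liu, agents facing a linear classifier may give up gaming and form a network of degree at most $D$, whose links of strength $\alpha$ raise their observable scores. We give short, self-contained proofs of both theorems of that work. The equilibrium theorem follows from one utility bound, which every $D$-regular network attains for all its members at once. We prove it under three conventions that the original statement leaves open: the matching rule also binds upgraded agents, enough agents are eligible to form a $D$-regular network, and outsiders may enter jointly. Examples show that the statement fails if any one of these is dropped. The centrality theorem says that for $\alpha<1/(D+1)$ a new link lowers the negatively weighted Katz score of both endpoints. We prove it with no added assumption, by eliminating one vertex and factoring a difference of squares. The same identity shows that $D+1$ cannot be replaced by $D+\delta$ for any constant $\delta<1$.**

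## I. INTRODUCTION

In strategic classification, a decision maker publishes a rule and agents respond by improving their qualifications or by gaming their features. When gaming is cheaper, the rule alone may be unable to induce improvement. Jin, Huang and Liu [1] address this with a platform on which honest effort also benefits one's collaborators. Their main result [1, Thm. 3.2] describes who joins the platform and how the participants behave. Their second theorem [1, Thm. 3.4] gives a condition under which a new link lowers the effort of both its endpoints.

The closest earlier work on the second theorem concerns Katz centrality with positive weights. Score monotonicity on undirected graphs is established in [2], and [3, Lemma 5.1] writes the change in score as a sum of nonnegative terms. Formulas for general changes of links in games of strategic complements appear in [4]. Negative weights correspond to strategic substitutes [5]. There the inverse matrix has entries of both signs, so these formulas do not directly give the sign of the change. We use two classical tools: block elimination of one vertex, in the spirit of the key-player calculation of [6], and a form of Kaykobad's positivity criterion [7], whose one-line proof we include.

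The proofs of [1] are in an online appendix that was not available to us, so we make no line-by-line comparison with them. We know of no other proofs of the two theorems. Our arguments use no result of [1], and in particular not its lemma on existence and uniqueness of equilibrium on an arbitrary fixed graph.

Our contributions are:

1) We derive every conclusion of the equilibrium theorem from one utility bound, under conventions (C1)–(C3) below (Sec. III-A and III-B). The optimality of regular graphs is remarked in [1]; we prove it first and obtain the rest from it.
2) We show that the theorem is false if any one convention is dropped (Sec. III-C). Thus we do not claim it under every reading of the original wording.
3) We prove the centrality theorem at full strength from a single identity, and show that the constant $1$ in its condition $\alpha<1/(D+1)$ is best possible as $D\to\infty$ (Sec. III-D).

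All proofs are in the Appendix.

## II. PROBLEM FORMULATION

### A. Agents Outside the Mechanism

We use the scalar form of the model [1, Eqs. (12)–(13)]. The classifier accepts an agent whose score is at least $\tau>0$. Agent $i$ has endowment $\bar x_i\ge0$. A unit of score costs it $\bar c_i>0$ if only improvement is allowed, and $\hat c_i>0$ if gaming is also allowed. This form loses nothing: scores and costs are linear in the action vector, so an agent uses an available direction with the least cost per unit of score. Assumptions 1–2 of [1] play no further role.

Write $t_+:=\max\{t,0\}$. An agent outside the mechanism either buys acceptance or does nothing, and obtains

$$u_i^*:=\max\{0,\ 1-\hat c_i(\tau-\bar x_i)_+\}.$$

### B. Agents Inside the Mechanism

Fix $\alpha>0$ and an integer $D\ge1$ with $\alpha D<1$. An *outcome* consists of a set of participants, a simple graph on them with degrees at most $D$, and actions $\bar a_i\ge0$. Participant $i$ has neighborhood $\mathscr N_i$, *level* $y_i:=\bar x_i+\bar a_i$, and utility

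$$\tilde u_i:=\mathbf 1_{\{y_i+\alpha\sum_{j\in\mathscr N_i}y_j\ \ge\ \tau\}}-\bar c_i\bar a_i .$$

Let $\tilde\tau:=\tau/(1+\alpha D)$. The zones $\mathscr X_1,\mathscr X_2,\mathscr X_3$ consist of the agents with endowment in $[\tau,\infty)$, $[\tilde\tau,\tau)$ and $[0,\tilde\tau)$, respectively. Put

$$\mathscr X_3^p:=\{i\in\mathscr X_3:\ \bar c_i(\tilde\tau-\bar x_i)<\min\{1,\ \hat c_i(\tau-\bar x_i)\}\},\qquad \mathscr P:=\mathscr X_2\cup\mathscr X_3^p .$$

Call a participant *high* if $y_i\ge\tilde\tau$. A high member of $\mathscr X_3$ is an *upgraded agent*.

Agents of $\mathscr X_1$ enter only by invitation, and the other participants are called *volunteers*. As in [1, Assumption 5 and footnote 5], an odd set $Q$ of volunteers is joined by one arbitrary agent of $\mathscr X_1$, assumed to be available. We write $Q^+$ for the resulting set of participants, which always has even size.

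The matching rule of [1] limits the collaborators of $\mathscr X_2$ agents, and the accompanying discussion treats upgraded agents as new members of $\mathscr X_2$. Our first convention makes this explicit.

**(C1) Matching.** No edge joins a high participant to one that is not high. Outcomes with this property are *admissible*, and deviations must preserve admissibility.

Agents that are not high may still enter and collaborate with one another.

*Definition 1:* An admissible outcome is a **Nash equilibrium satisfying mutual agreement (NEMA)** if:

1) every action is a best response on the given graph, with ties going to the higher level;
2) no permitted addition of an edge yields a Nash equilibrium strictly preferred by both endpoints;
3) no deletion of an edge yields a Nash equilibrium strictly preferred by either endpoint.

*Definition 2:* A **second-stage equilibrium** is an NEMA on a set $Q^+$, with outsiders playing optimally, such that every volunteer has $\tilde u_i>u_i^*$ and no outsider has a profitable entry.

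Indifferent agents stay out, as prescribed by [1, footnote 2]. Definition 3 of [1] does not say who else may enter along with an outsider, and the theorem in [1] presupposes that a $D$-regular graph can be formed. The remaining conventions settle these points.

**(C2) Entry.** An outsider $i$ has a profitable entry if $\tilde u_i>u_i^*$ in some NEMA whose volunteers include $Q\cup\{i\}$.

**(C3) Size.** $|\mathscr P^+|\ge D+1$.

We also treat *solo entry*, the variant of (C2) in which the volunteers must be exactly $Q\cup\{i\}$.

## III. SECOND-STAGE EQUILIBRIUM ANALYSIS

### A. A Utility Bound Valid on Every Graph

The least action that makes agent $i$ high, and its utility if it is then accepted, are

$$t_i:=(\tilde\tau-\bar x_i)_+,\qquad v_i:=1-\bar c_it_i .$$

On $\mathscr X_1$ we have $v_i=1=u_i^*$. On $\mathscr X_2$ we have $v_i=1>u_i^*$. On $\mathscr X_3$, the inequality $v_i>u_i^*$ is the one defining $\mathscr X_3^p$. Hence

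$$v_i>u_i^*\iff i\in\mathscr P. \tag{1}$$

*Lemma 3.1:* Assume (C1).

1) In any admissible outcome, a participant $i$ with positive utility is accepted, is high, and has $\tilde u_i\le v_i$.
2) Let $S\subseteq\mathscr P\cup\mathscr X_1$ have even size at least $D+1$. Then $S$ carries a $D$-regular graph. Every such graph, with the actions $t_i$, is an NEMA in which each $i\in S$ obtains $v_i$.

Since all participants reach their bounds together, there is no need to compute the equilibrium that follows a change of links.

### B. The Equilibrium Theorem

*Theorem 3.2 ([1, Thm. 3.2], with explicit conventions):* Assume (C1)–(C3), and let $\mathscr S_{NE}$ be the set of second-stage equilibria. Then $\mathscr S_{NE}$ is non-empty, and each of its members has volunteer set $\mathscr P$. Moreover:

1) (Decision Outcome) in every equilibrium, all participants are accepted;
2) (Upgraded Agents) in every equilibrium, all agents of $\mathscr X_3^p$ are upgraded;
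3) (Equilibrium Graph) every $D$-regular graph on $\mathscr P^+$ is the graph of an equilibrium;
4) (Equilibrium Action) in every equilibrium with such a graph, $\bar a_i=\tilde\tau-\bar x_i$ on $\mathscr X_3^p$, and all other participants have $\bar a_i=0$.

If (C2) is replaced by solo entry, the same statements hold with $\mathscr S_{NE}$ the set of equilibria having at least $D$ volunteers.

### C. Two Examples

These examples show that none of the conventions can be dropped. Both have one improvement action and one cheaper gaming action, with costs common to all agents, so they satisfy Assumptions 1–2 of [1].

*Example 1 (size and entry):* Let $D=2$, $\alpha=1/4$ and $\tau=6$, so $\tilde\tau=4$. Let $\bar c_i=1$ and $\hat c_i=1/10$. Take $n$ agents with endowment $4$ and one with endowment $6$. The first $n$ form $\mathscr P$ and have $u_i^*=4/5$.

No level exceeds $6$ in a Nash equilibrium. Hence a volunteer with at most one collaborator needs an action of at least $1/2$ to be accepted, and obtains at most $1/2$. For $n=2$, where (C3) fails, nobody participates in any equilibrium. For $n=4$, (C3) holds, but under solo entry the empty outcome is an equilibrium. In both cases the volunteer set differs from $\mathscr P$.

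*Example 2 (matching):* Let $D=3$, $\alpha=1/5$ and $\tau=30$, so $\tilde\tau=18.75$. Take six agents with endowment $0$, $\bar c_i=1/40$ and $\hat c_i=1/50$. All lie in $\mathscr X_3^p$ and have $u_i^*=2/5$. A matching rule that binds only $\mathscr X_2$ imposes nothing here.

Since $\bar c_i\tau<1$, every best response buys acceptance at least cost. Levels are therefore at most $\tau$, and $\alpha D<1$ forces all of them to be positive. So on any permitted graph, with weighted adjacency matrix $G$, the Nash equilibrium is $\mathbf y=\tau(I+G)^{-1}\mathbf 1$. For the edges $12,13,24,35,36,45,46,56$ this gives

$$\mathbf y=(22,22,18,18,19,19).$$

Each agent obtains at least $9/20>2/5$. No edge can be added. Deleting an edge raises the effort of both its endpoints, by Theorem 3.4 below. The outcome is thus a second-stage equilibrium in which agents $3$ and $4$ are not upgraded.

### D. Score Monotonicity with Negative Weights

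This subsection is independent of (C1)–(C3). Inequalities between vectors or matrices are entrywise.

*Lemma 3.3 (cf. [7]):* If $B\ge0$, $\|B\|_\infty<1$ and $\mathbf b>B\mathbf b$, then $(I+B)^{-1}\mathbf b>0$.

*Theorem 3.4 ([1, Thm. 3.4]):* Let $G$ be symmetric, with zero diagonal and entries in $\{0,\alpha\}$. For $i\ne j$, put

$$\tilde G:=G+\alpha(\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T),\qquad D:=\|\tilde G\|_\infty/\alpha,$$

$$\mathbf r:=(I+G)^{-1}\mathbf 1,\qquad \mathbf s:=(I+\tilde G)^{-1}\mathbf 1 .$$

If $0<\alpha<1/(D+1)$, then $r_i>s_i>0$ and $r_j>s_j>0$.

The proof explains the quantity $D+1$. The sign of $r_i-s_i$ is decided by a linear system in which every old edge at $i$ is counted twice, so a neighbor of $i$ behaves as though it had one extra edge. This loss cannot be avoided.

*Proposition 3.5:* Fix $\delta\in(0,1)$. For all sufficiently large $D$, there are $G$ and non-adjacent $i,j$ as in Theorem 3.4, but with $\alpha=1/(D+\delta)$, for which $r_i<s_i$.

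## APPENDIX

### A. Proof of Lemma 3.1

1) A participant that is not high has no high collaborator. Its score is then below $(1+\alpha D)\tilde\tau=\tau$, so it is rejected. Positive utility requires acceptance, hence $\bar a_i\ge t_i$, hence $\tilde u_i\le v_i$.

2) Label $S$ by $\mathbb Z_n$. Join each $k$ to $k\pm1,\dots,k\pm\lfloor D/2\rfloor$, and also to $k+n/2$ if $D$ is odd. This standard circulant graph is $D$-regular because $n$ is even and $n>D$.

On any $D$-regular graph, the actions $t_i$ make everyone high. The outcome is therefore admissible, every score is at least $(1+\alpha D)\tilde\tau=\tau$, and agent $i$ obtains $v_i>0$. By part 1), no admissible outcome gives any participant more, so no change of action or link is profitable. A higher action gives strictly less, so the tie-breaking condition also holds. ∎

### B. Proof of Theorem 3.2

Let $Q$ be the volunteer set of an equilibrium. Each $i\in Q$ has $\tilde u_i>u_i^*\ge0$. By Lemma 3.1(1), it is accepted, is high, and has $v_i>u_i^*$. Thus $Q\subseteq\mathscr P$ by (1).

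If some $i\in\mathscr P$ lay outside $Q$, then Lemma 3.1(2) with $S=\mathscr P^+$ would give it a profitable entry. (Under solo entry with $|Q|\ge D$, take $S=(Q\cup\{i\})^+$.) Hence $Q=\mathscr P$. An invited agent has $\bar x_i\ge\tau$, so it too is accepted and high. This proves 1) and 2).

Conversely, take any $D$-regular graph on $\mathscr P^+$ with the actions $t_i$. By Lemma 3.1(2), such graphs exist and the outcome is an NEMA. By (1), every volunteer strictly gains. By Lemma 3.1(1) and (1), an outsider would obtain at most $\max\{0,v_i\}\le u_i^*$ on entering. Also $|\mathscr P|\ge D$ by (C3). This proves 3) and non-emptiness under either entry convention.

Finally, in an equilibrium with a $D$-regular graph everyone is high, so $\bar a_i\ge t_i$. Switching to $t_i$ keeps the outcome admissible and keeps $i$ accepted. Hence $\bar a_i=t_i$, which is 4). ∎

### C. Proof of Lemma 3.3

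We have $(I+B)^{-1}\mathbf b=\sum_{m\ge0}B^{2m}(\mathbf b-B\mathbf b)\ge\mathbf b-B\mathbf b>0$. ∎

### D. Proof of Theorem 3.4

Lemma 3.3 gives $\mathbf s>0$, and so $\mathbf s=\mathbf 1-\tilde G\mathbf s\le\mathbf 1$. List vertex $i$ first and write

$$G=\begin{pmatrix}0&\mathbf g^T\\ \mathbf g&H\end{pmatrix},\qquad \tilde G=\begin{pmatrix}0&\tilde{\mathbf g}^T\\ \tilde{\mathbf g}&H\end{pmatrix},\qquad \tilde{\mathbf g}=\mathbf g+\alpha\mathbf e_j .$$

Put $R:=(I+H)^{-1}$. The remaining coordinates of $\mathbf r$ and $\mathbf s$ are $R(\mathbf 1-r_i\mathbf g)$ and $R(\mathbf 1-s_i\tilde{\mathbf g})$. Substituting them into row $i$ gives

$$r_i(1-\mathbf g^TR\mathbf g)=1-\mathbf g^TR\mathbf 1,\qquad s_i(1-\tilde{\mathbf g}^TR\tilde{\mathbf g})=1-\tilde{\mathbf g}^TR\mathbf 1 .$$

Since $R$ is symmetric, $\tilde{\mathbf g}^TR\tilde{\mathbf g}-\mathbf g^TR\mathbf g=\alpha\mathbf e_j^TR(\mathbf g+\tilde{\mathbf g})$. Subtracting the two equations therefore yields

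$$(r_i-s_i)(1-\mathbf g^TR\mathbf g)=\alpha\,(R\mathbf b)_j,\qquad \mathbf b:=\mathbf 1-s_i(\mathbf g+\tilde{\mathbf g}). \tag{2}$$

The factor $1-\mathbf g^TR\mathbf g$ is positive, being a Schur complement of $I+G$, which is positive definite because $\|G\|_\infty<1$. Using $\mathbf b\le\mathbf 1$ and $s_i\le1$,

$$\mathbf b-H\mathbf b\ \ge\ \mathbf 1-(H\mathbf 1+\tilde{\mathbf g})-\mathbf g\ \ge\ (1-\alpha D-\alpha)\mathbf 1\ >\ 0 .$$

Lemma 3.3 gives $R\mathbf b>0$, so $r_i>s_i$. Exchanging $i$ and $j$ gives $r_j>s_j$. ∎

### E. Proof of Proposition 3.5

Identity (2) and the positivity of $1-\mathbf g^TR\mathbf g$ need only $\alpha D<1$. Fix $\rho\in(\delta,1)$ and put $n:=\lfloor\rho D\rfloor$. Let $\tilde G$ be $\alpha$ times the adjacency matrix of $K_{D,n}$, with $i$ on the side of size $D$ and $j$ on the other side. Obtain $G$ by deleting the edge $ij$. As $D\to\infty$,

$$s_i=\frac{1-\alpha n}{1-\alpha^2nD}\to1 .$$

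The solution $\mathbf z=R\mathbf b$ of $(I+H)\mathbf z=\mathbf b$ takes a common value $\zeta$ on the $D-1$ remaining vertices of $i$'s side. It equals $z_j-\alpha s_i$ on the other $n-1$ vertices of $j$'s side. Hence

$$z_j+\alpha(D-1)\zeta=1-\alpha s_i,\qquad \zeta+\alpha\big(nz_j-(n-1)\alpha s_i\big)=1 .$$

Eliminating $\zeta$ and using $1-\alpha(D-1)=\alpha(1+\delta)$ gives

$$\big(1-\alpha^2n(D-1)\big)z_j=\alpha\Big[1+\delta-s_i\big(1+\alpha^2(D-1)(n-1)\big)\Big].$$

The coefficient of $z_j$ is positive, and the bracket tends to $\delta-\rho<0$. So $z_j<0$ for large $D$, and (2) gives $r_i<s_i$. ∎
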